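# LOCAL LINEAR REGRESSION WITH ESTIMATED SELECTION PROBABILITIES: A SHORT PROOF OF A CORRECTED LIMIT THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Wang, Gutierrez and Carroll studied inverse probability weighted local linear regression with a covariate missing at random. Their main theorem says that estimating the selection probabilities nonparametrically changes the asymptotic bias but not the asymptotic variance. The printed statement needs repair: examples show that one bias constant is wrong and that the moment assumption is too weak. We give a short, self-contained proof of the corrected theorem. Besides their conditions, it assumes a bounded kernel and local regularity at the point of estimation. For estimated weights it also assumes a response moment of order above three and uniform versions of their smoothness and density conditions. These last requirements are automatic if the response takes finitely many lattice values or has a positive density on a compact interval. For continuous responses the estimated probabilities are given a floor, which is asymptotically inactive under bounded support or normal-type tails. Boundary points are covered, and $nh^3\to\infty$ is relaxed to $nh\to\infty$.

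*AMS subject classifications.* Primary 62G07; secondary 62G20.

*Key words and phrases.* Concavity, inverse probability weighting, local linear smoother, missing at random, quasilikelihood.

## 1. Introduction.

This paper concerns Theorem 1 of Wang, Wang, Gutierrez and Carroll (1998), referred to below as WWGC. Their estimator inserts Horvitz and Thompson (1952) weights into the local quasilikelihood of Fan, Heckman and Wand (1995). In parametric models, estimating such weights generally lowers the asymptotic variance [Robins, Rotnitzky and Zhao (1994)]. WWGC found that the gain disappears, to first order, when both regressions are nonparametric.

Their proof expands both estimators about the true functions, using a quadratic approximation lemma and second-order expansions from Fan, Heckman and Wand (1995). It then treats four error terms separately and projects a double sum. We know of no other proof. The closest later result, by Cai, Gu, Wang and Wang (2020), concerns least squares with a parametric selection model.

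The proof given here has three parts.

1. Each fit is centered at the maximizer of its *expected* criterion. The score then has mean exactly zero, and the bias is a deterministic calculation.
2. One calculus lemma linearizes both fits.
3. The triangle inequality already bounds the effect of the noise in the weights by the order of the standard error, so any cancellation is enough. Cancellation occurs because linearized weights from disjoint windows are exactly uncorrelated.

No projection, uniform convergence theorem or earlier result on local likelihood is needed. Apart from elementary inequalities, the limit laws use only dominated convergence and Lyapounov's theorem.

Several ingredients are borrowed. Centering at a population maximizer goes back at least to Huber (1967). Lemma 1 is a smooth version of the convexity argument of Hjort and Pollard (1993). We normalize by the population Hessian and compare Hessians multiplicatively, as in Ostrovskii and Bach (2018). The sign-change argument in Lemma 2 is the classical one for zeros of orthogonal polynomials [Szegő (1939)]. Covariances between local fits at two points are exploited, with sample splitting, by McClean, Balakrishnan, Kennedy and Wasserman (2024). The insight that the noise in the weights averages out belongs to WWGC.

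The theorem of WWGC is false as printed. What we prove is a corrected statement, under their conditions and the additional Conditions (C1)–(C3) described in the abstract. Section 2 sets out the models, and Section 3 states the theorem and lists every change. Section 4 gives the counterexamples. The proof is in the Appendix.

## 2. The models.

### 2.1. *Full data models.*

Let $(Y_i,X_i)$, $1\le i\le n$, be independent copies of a pair $(Y,X)$ of scalars, where $X$ has density $f_X$. Put $\mu(x)=E(Y|X=x)$ and $\eta=g(\mu)$, for a known link $g$ with inverse $m$. A known positive variance function $V$ determines the quasilikelihood through $(\partial/\partial w)Q(w,y)=(y-w)/V(w)$.

### 2.2. *Missing data models.*

Let $\delta_i$ indicate that $X_i$ is observed. The triples $(X_i,Y_i,\delta_i)$ are independent and identically distributed, and
$$\mathrm{pr}(\delta=1|Y,X)=\pi(Y).\tag{1}$$
The regression of $\delta$ on $Y$ has its own link $g^*$, inverse link $m_*$, positive variance function $V^*$ and quasilikelihood $Q^*$. We write $\eta^*=g^*(\pi)$. When $\pi$ is estimated, $Y$ is either a lattice variable or continuous with density $f_Y$.

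## 3. Methodology.

### 3.1. *The weighted method.*

Fix $x\in\operatorname{supp}(f_X)$, a kernel $K$ and a bandwidth $h$. Let $z=(1,u)^t$, $U_i=(X_i-x)/h$ and $Z_i=(1,U_i)^t$. Given weights $\widehat\omega_i$, let $\widehat\theta=(\widehat\theta_0,\widehat\theta_1)^t$ maximize
$$L(\theta)=(nh)^{-1}\sum_{i=1}^n\widehat\omega_iK(U_i)\,Q\{m(\theta^tZ_i),Y_i\}.\tag{2}$$
The estimator of $\mu(x)$ is $m(\widehat\theta_0)$. It is denoted by $\widehat\mu(x,\pi)$ when $\widehat\omega_i=\delta_i/\pi(Y_i)$, and by $\widehat\mu(x,\widehat\pi)$ when $\widehat\omega_i=\delta_i/\widehat\pi(Y_i)$. Incomplete cases have weight zero.

For lattice $Y$, as in WWGC, $\widehat\pi(y)$ is the proportion of complete cases among those with $Y_j=y$. For continuous $Y$, $\widehat\pi(y)=m_*(\widehat\alpha_0)$, where $\widehat\alpha$ maximizes
$$G_y(\alpha)=\sum_{j=1}^nK(u_j)\,Q^*\{m_*(\alpha^tv_j),\delta_j\},\qquad u_j=\frac{Y_j-y}{\lambda},\quad v_j=(1,u_j)^t.\tag{3}$$
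In a sparse window (3) may have no maximizer, so a convention is needed. Fix $0<\pi_0<\inf\pi$, and set $\widehat\pi(y)=\pi_0$ if (3) has no unique maximizer or gives a value below $\pi_0$. We call this the *floor*.

Let $I_h=\{u\in[-1,1]:x+hu\in\operatorname{supp}(f_X)\}$ and $e_1=(1,0)^t$. Define
$$S=\int_{I_h}zz^tK(u)\,du,\qquad K_x(u)=e_1^tS^{-1}z\,K(u),$$
so that $\int_{I_h}K_x=1$. The bias and variance constants of WWGC can be written as
$$b_x=\frac{\eta''(x)}{2g'\{\mu(x)\}}\int_{I_h}u^2K_x(u)\,du,\qquad \sigma_x^2=\frac{\mathscr L(x)}{f_X(x)}\int_{I_h}K_x^2(u)\,du,$$
where $\mathscr L(u)=E[\{Y-\mu(u)\}^2/\pi(Y)|X=u]$. If the support of $f_X$ is an interval, they do not depend on $h$ once $h$ is small.

With $\gamma_2=\int u^2K(u)\,du$, put
$$b^*(y)=\frac{\gamma_2\,\eta^{*\prime\prime}(y)}{2g^{*\prime}\{\pi(y)\}},\qquad B(u)=-E\left[\frac{b^*(Y)\{Y-\mu(u)\}}{\pi(Y)}\,\Big|\,X=u\right].\tag{4}$$
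For lattice $Y$ we set $b^*=0$.

### 3.2. *Main theorem.*

Conditions (A1)–(A7) and (B1)–(B6) of WWGC are restated in the Appendix. We add the following.

(C1) $K$ is bounded, $\pi$ is continuous, $f_X(x)>0$ and $\mathscr L$ is continuous at $x$. The moment in (A7), taken conditionally on $X=u$, is bounded for $u$ near $x$.

(C2) $B$ is continuous at $x$.

(C3) $E|Y|^{3+\varepsilon}<\infty$ for some $\varepsilon>0$. If $Y$ is continuous, then also:

- $\eta^*$ extends to a $C^2$ function on the line with $\eta^*$ and $\eta^{*\prime\prime}$ bounded;
- for some $c,\ell>0$, each $y$ is an endpoint of an interval of length $\ell$ on which $f_Y\ge cf_Y(y)$.

The functions $\mathscr L$ and $B$ are defined only almost everywhere, and their continuity gives meaning to a statement at the single point $x$. Condition (C3) is automatic for a lattice response with finitely many values. It follows from (B2) when the support of $Y$ is a compact interval on which $f_Y>0$. Its density requirement, a uniform version of (B4), also holds for every positive continuous density with monotone tails.

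**THEOREM 1.** *Let $x\in\operatorname{supp}(f_X)$, $h\to0$ and $nh\to\infty$.*

(a) *Under* (A1)–(A7) *and* (C1), *there are nonrandom $b_{n1}=b_x+o(1)$ such that*
$$(nh)^{1/2}\{\widehat\mu(x,\pi)-\mu(x)-h^2b_{n1}\}/\sigma_x\to_d N(0,1).$$

(b) *Suppose also that $Y$ is lattice or continuous, that $\lambda=c^*h$ for a constant $c^*>0$, and that* (B1)–(B6), (C2) *and* (C3) *hold. Then there are nonrandom $b_{n2}=b_x+o(1)$ such that*
$$(nh)^{1/2}\{\widehat\mu(x,\widehat\pi)-\mu(x)-h^2b_{n2}-\lambda^2B(x)\}/\sigma_x\to_d N(0,1).$$
*Here $B(x)=0$ if $Y$ is lattice or $\pi$ is constant.*

(c) *In* (b), *let $Y$ be continuous, with bounded support or with $|f_Y'(y)/f_Y(y)|\to\infty$ as $|y|\to\infty$. With probability tending to one, the floor is not used at any observation that contributes to* (2). *Thus* (b) *also holds without the floor.*

The differences from the printed theorem are as follows.

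1. The constant $B(x)$ replaces their $f_X(x)S_3(x)$; see Example 1. If the expectations in their equation (22) are made conditional on $X=x$, then $B(x)=-g'\{\mu(x)\}V\{\mu(x)\}S_3(x)$. This agrees with formula (25) of the sketch in their Appendix C.
2. Conditions (C1)–(C3) and the floor are added. Examples 2 and 3 show that neither moment requirement can simply be dropped. We do not claim that every part of these conditions is necessary.
3. We write $b_x+o(1)$ for their $b_x\{1+o(1)\}$. The two agree when $b_x$ stays away from zero, and theirs can fail when $b_x=0$; see Example 4.
4. Their $nh^3\to\infty$ is weakened to $nh\to\infty$. As in their statement, $h$ may tend to zero arbitrarily slowly.

## 4. Counterexamples to the printed statement.

In each example $g$ is the identity, $V$ is constant and $K$ is bounded. The hypotheses of the relevant part of the printed theorem are satisfied.

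**EXAMPLE 1** (The bias constant). Let $X$ and $Y$ be independent and uniform on $[0,1]$. Take $g^*$ to be the logit, $\eta^*(y)=y^2$ and $h=\lambda=n^{-1/5}$. Then $b_x=0$, $b^*=\gamma_2\pi(1-\pi)$ and $B=\gamma_2\operatorname{cov}\{\pi(Y),Y\}>0$. The function $g_\pi^*$ of WWGC is $b^*$ on $(0,1)$, so their (22) gives $f_XS_3=-B/V<0$. Since $(nh)^{1/2}\lambda^2=1$, the printed centering contradicts Theorem 1(b).

**EXAMPLE 2** (The local moment). Let $\pi=1$ and let $X$ be uniform on $[-1,1]$. Given $X=u\ne0$, let $Y=\pm u^{-2}$ with probability $u^4/2$ each, and $Y=0$ otherwise. Then $\mu=0$, $\mathscr L=1$, and (A7) holds for $\varepsilon<1/2$. Take $x=0$ and $h=n^{-1/4}$. The window contains a nonzero response with probability at most $nh^5\to0$. Hence $\widehat\mu(0,\pi)=0$ with probability tending to one, although $\sigma_x^2>0$.

**EXAMPLE 3** (The tail moment). Let $X$ be uniform on $[-1,1]$ and independent of $Y$, with $\mathrm{pr}(Y=j)\propto j^{-3.1}$ for $j\ge1$. Take $\pi=1/2$, $x=0$ and $h=n^{-1/5}$. Then (A7), (C1) and (C2) hold, and both bias constants vanish.

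By (14) below, $E(\widehat\omega_i^2|Y_i)$ is bounded. Conditioning the least squares equations on all the $(Y_i,\delta_i)$ therefore gives
$$\widehat\mu(0,\widehat\pi)-\mu=\{1+o_p(1)\}\,n^{-1}\sum_i\widehat\omega_i(Y_i-\mu)+O_p(n^{-2/5}).$$
At each level of $Y$ that contains a complete case, the weights add up to the number of observations at that level. So the sum equals $O_p(n^{1/2})-\sum'(Y_i-\mu)$, where $\sum'$ runs over observations at levels with no complete case. With probability tending to one, all such levels exceed $\mu$.

The number of incomplete cases with $Y_i\ge n^{1/3}$ is binomial with mean of order $n^{3/10}$. The expected number of tied pairs in that range is only $O(n^{4/15})$. Hence $\sum'(Y_i-\mu)\ge cn^{19/30}$ with probability tending to one, and $(nh)^{1/2}\{\widehat\mu(0,\widehat\pi)-\mu\}\to-\infty$ in probability.

**EXAMPLE 4** (Vanishing $b_x$). Let $\pi=1$, let $X$ be uniform on $[-1,1]$, and let $Y$ be $X^4$ plus independent standard normal noise. At $x=0$ we have $b_x=0$, while the centering in the proof of Proposition 1 is $\mu_n=h^4\int u^4K(u)\,du$. For $h=n^{-1/10}$, $(nh)^{1/2}\mu_n\to\infty$, so $b_{n1}=0$ is impossible.

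## APPENDIX: TECHNICAL PROOFS

### A. Proof of Theorem 1.

Let $q_j(t,y)=(\partial/\partial t)^jQ\{m(t),y\}$. Then
$$q_1(t,y)=\{y-m(t)\}k(t),\qquad k=m'/V(m),$$
and each $q_j$ is affine in $y$. Put $k_0=k\{\eta(x)\}$ and
$$\rho(x)=m'\{\eta(x)\}k_0=-q_2\{\eta(x),\mu(x)\}.$$
Define $q_j^*$ and $\rho^*$ in the same way for the selection model. As (A1) and (B1) presuppose, $m$ and $m_*$ are differentiable on the whole line. Smoothness of a density refers to its restriction to its support. Constants $c,C>0$ do not depend on $n$ or $y$, and $n$ is taken to be large.

CONDITIONS.

(A1) $q_2(t,y)<0$ for all real $t$ and all possible responses $y$.

(A2) $f_X'$, $\eta'''$, $\operatorname{var}(Y|X=\cdot)$, $V''$ and $g'''$ are continuous.

(A3) None of $\rho$, $\operatorname{var}(Y|X=\cdot)$ and $g'(\mu)$ vanishes on $\operatorname{supp}(f_X)$.

(A4) $K$ is a symmetric density whose support is $[-1,1]$.

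(A5) Every boundary point of $\operatorname{supp}(f_X)$ lies in a nondegenerate interval on which $f_X$ is bounded away from zero.

(A6) $\pi>0$ on the support of $Y$.

(A7) $E|q_1\{\eta(X),Y\}\delta/\pi(Y)|^{2+\varepsilon}<\infty$ for some $\varepsilon>0$.

**LEMMA 1.** *Let $F$ be concave and $C^2$ on $R^2$, let $s=\nabla F(a)$, and let $\Sigma$ be symmetric with eigenvalues at least $\kappa>0$. Suppose that $\|\nabla^2F(\theta)+\Sigma\|\le d\le\kappa/2$ whenever $|\theta-a|\le3|s|/\kappa$. Then $F$ has a unique maximizer $\widehat\theta$, and*
$$|\widehat\theta-a-\Sigma^{-1}s|\le2d|s|/\kappa^2.$$

The lemmas are proved at the end. The next proposition handles known and estimated weights together. Call a sequence of nonrandom functions $\psi_n$ *local* if
$$|\psi_n(X,Y)|\le C(1+|Y|)\,1(|X-x|\le h).$$

**PROPOSITION 1.** *Assume* (A1)–(A7), (C1), *$h\to0$ and $nh\to\infty$. Let $r_n$ be nonrandom functions with $\sup|r_n-1|=O(h^2)$, and put $\omega_i=\delta_ir_n(Y_i)/\pi(Y_i)$. Suppose that the weights $\widehat\omega_i$ are nonnegative and that*
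$$\sum_i(\widehat\omega_i-\omega_i)\psi_n(X_i,Y_i)=o_p\{(nh)^{1/2}\}\quad\text{for every local }\psi_n.\tag{5}$$
*Then* (2) *has a unique maximizer with probability tending to one, and $(nh)^{1/2}\{m(\widehat\theta_0)-\mu_n\}/\sigma_x\to_dN(0,1)$ for a nonrandom sequence*
$$\mu_n=\mu(x)+h^2b_x+\frac{E[K_x(U)\{r_n(Y)-1\}\{Y-\mu(X)\}]}{hf_X(x)}+o(h^2).\tag{6}$$

PROOF. Normalize $Q$ by $Q\{m(0),y\}=0$. For bounded $t$, $Q\{m(t),y\}$ and $q_1,q_2,q_3$ are then at most $C(1+|y|)$ in absolute value.

Let $\xi=\delta\{Y-\mu(X)\}/\pi(Y)$, so that $E(\xi^2|X)=\mathscr L(X)$. For $X$ near $x$,
$$\delta(1+|Y|)/\pi(Y)\le C(1+|\xi|),\qquad E(|\xi|^{2+\varepsilon}|X)\le C.\tag{7}$$
The second bound comes from (C1). The first is clear if $|Y-\mu(X)|>1$. Otherwise $Y$ lies in a compact set, where $1/\pi$ is bounded. By (5), (7) and Chebyshev's inequality, every local $\psi_n$ satisfies
$$(nh)^{-1}\sum_i\widehat\omega_i\psi_n(X_i,Y_i)=h^{-1}E\{r_n(Y)\psi_n(X,Y)\}+o_p(1)=O_p(1).\tag{8}$$

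Define
$$\bar L(\theta)=h^{-1}E[r_n(Y)K(U)Q\{m(\theta^tZ),Y\}],\qquad\theta^0=\{\eta(x),h\eta'(x)\}^t,\qquad\Sigma=\rho(x)f_X(x)S.$$
Both $L$ and $\bar L$ are concave by (A1). By (A5), $I_h$ contains $[0,1]$ or $[-1,0]$, so the eigenvalues of $\Sigma$ stay away from zero.

*Curvature.* For $|\theta-\theta^0|\le1$ and $|U|\le1$, replacing $q_2(\theta^tZ,Y)$ by $q_2\{\eta(x),Y\}$ costs at most $C(|\theta-\theta^0|+h)(1+|Y|)$. Also $E[q_2\{\eta(x),Y\}|X=u]\to-\rho(x)$ as $u\to x$. Hence (8) gives, uniformly in such $\theta$,
$$\|\nabla^2L(\theta)+\Sigma\|\le o_p(1)+O_p(1)|\theta-\theta^0|.\tag{9}$$
The same bound holds for $\bar L$, with nonrandom terms.

*Bias.* With $t=(\theta^0)^tZ$, Taylor's formula gives
$$q_1(t,Y)=k(t)\{Y-\mu(X)\}+\tfrac12\rho(x)\eta''(x)h^2U^2+o(h^2)$$
uniformly for $|U|\le1$. The first term has conditional mean zero given $X$. In its contribution to $\nabla\bar L(\theta^0)$ we may therefore replace $r_n$ by $r_n-1$, and then $k(t)$ by $k_0$. Thus
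$$\nabla\bar L(\theta^0)=\tfrac12h^2\eta''(x)\rho(x)f_X(x)\int_{I_h}u^2zK(u)\,du+\frac{k_0}{h}E[K(U)Z\{r_n(Y)-1\}\{Y-\mu(X)\}]+o(h^2),$$
which is $O(h^2)$. By (9) and Lemma 1, $\bar L$ has the maximizer
$$\theta_n=\theta^0+\Sigma^{-1}\nabla\bar L(\theta^0)+o(h^2).$$
Since $m'\{\eta(x)\}k_0=\rho(x)$, the number $\mu_n=m(e_1^t\theta_n)$ satisfies (6).

*Normality.* By (5),
$$(nh)^{1/2}\nabla L(\theta_n)=(nh)^{-1/2}\sum_i\omega_iq_1(\theta_n^tZ_i,Y_i)K(U_i)Z_i+o_p(1).$$
The summands are independent, and they have mean zero because $\nabla\bar L(\theta_n)=0$. For $|U|\le1$, (7) gives
$$\omega\,q_1(\theta_n^tZ,Y)=k_0\xi+o(1)(1+|\xi|).$$
So the normalized sum has covariance matrix $k_0^2f_X(x)\mathscr L(x)\int_{I_h}zz^tK^2+o(1)$. The absolute moments of order $2+\varepsilon$ of its terms add up to $O\{(nh)^{-\varepsilon/2}\}$.

Now apply Lemma 1 to $L$ at $\theta_n$, using (9). It yields a unique maximizer with probability tending to one, and
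$$(nh)^{1/2}\{m(\widehat\theta_0)-\mu_n\}=m'\{\eta(x)\}\,e_1^t\Sigma^{-1}(nh)^{1/2}\nabla L(\theta_n)+o_p(1).$$
The corresponding sum of independent terms has variance $\sigma_x^2+o(1)$. This stays away from zero, since $\mathscr L(x)\ge\operatorname{var}(Y|X=x)>0$ and $\int_{I_h}K_x=1$. Lyapounov's theorem completes the proof. □

PROOF OF THEOREM 1(a). Take $r_n=1$ and $\widehat\omega_i=\omega_i$ in Proposition 1. □

For estimated weights, WWGC assume the following as well. The parts that involve $f_Y$ apply to continuous $Y$.

CONDITIONS.

(B1) $q_2^*(t,\delta)<0$ for all real $t$ and $\delta=0,1$.

(B2) $f_Y'$, $\eta^{*\prime\prime\prime}$, $\operatorname{var}(\delta|Y=\cdot)$, $V^{*\prime\prime}$, $g^{*\prime\prime\prime}$ and $\pi''$ are continuous.

(B3) None of $\rho^*$, $V^*(\pi)$ and $g^{*\prime}(\pi)$ vanishes on the support of $Y$.

(B4) Every boundary point of $\operatorname{supp}(f_Y)$ lies in a nondegenerate interval on which $f_Y$ is bounded away from zero.

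(B5) $\pi$ is bounded away from zero on the support of $Y$.

(B6) $X$ has a bounded conditional density given $Y$.

From (B6), every local $\psi_n$ satisfies
$$E\{|\psi_n(X,Y)|^j\,|\,Y\}\le Ch(1+|Y|)^j,\qquad j=1,2.\tag{10}$$

The next two lemmas assume the conditions of Theorem 1(b).

**LEMMA 2.** *Let $Y$ be continuous and $f_Y(y)>0$. Then $EG_y$ has a unique maximizer $\alpha_y$, and*
$$|\eta^*(y+\lambda u)-\alpha_y^tz|\le C\lambda^2\qquad\text{for }|u|\le1.$$
*Put $\pi_\lambda(y)=m_*(e_1^t\alpha_y)$. Then $\lambda^{-2}(\pi_\lambda-\pi)$ is uniformly bounded, and it converges to $b^*$ at almost every such $y$.*

For lattice $Y$, put $\pi_\lambda=\pi$.

**LEMMA 3.** *The weights $\widehat\omega_i=\delta_i/\widehat\pi(Y_i)$ and $\omega_i=\delta_i/\pi_\lambda(Y_i)$ satisfy* (5).

PROOF OF THEOREM 1(b). By (B5) and Lemmas 2 and 3, Proposition 1 applies with $r_n=\pi/\pi_\lambda$. The functions $\lambda^{-2}(r_n-1)$ are uniformly bounded and converge almost surely to $-b^*/\pi$. By (10) and dominated convergence, the third term of (6) equals
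$$\frac{\lambda^2E\{K_x(U)B(X)\}}{hf_X(x)}+o(\lambda^2).$$
This is $\lambda^2B(x)+o(h^2)$, by (C2) and $\int_{I_h}K_x=1$. If $Y$ is lattice or $\pi$ is constant, then $b^*(Y)=0$ almost surely, so $B(x)=0$. □

PROOF OF LEMMA 1. The case $s=0$ is immediate. Otherwise, on the sphere about $a$ of radius $r=3|s|/\kappa$, the outward derivative of $F$ is at most $|s|-\kappa r/2<0$. The maximum over the ball is therefore interior. It is global by concavity, and unique because the Hessian there is negative definite.

Integrating the Hessian from $a$ to $\widehat\theta$ gives $s=H(\widehat\theta-a)$ for a matrix $H$ with $\|H-\Sigma\|\le d$. Finally, $\|H^{-1}-\Sigma^{-1}\|\le2d/\kappa^2$. □

PROOF OF LEMMA 2. By (B1), $q_1^*\{t,\pi(y+\lambda u)\}$ decreases strictly in $t$, and it vanishes at $t=\eta^*(y+\lambda u)$. Thus $EG_y(\alpha)$ is an integral over $u$ of strictly concave functions of $t=\alpha^tz$. These functions are uniformly bounded above and tend to $-\infty$ as $|t|\to\infty$. The integrating measure $n\lambda K(u)f_Y(y+\lambda u)\,du$ is nonzero by (C3). Hence $EG_y$ is strictly concave and, by Fatou's lemma, tends to $-\infty$ along every ray. Its unique maximizer satisfies
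$$\int q_1^*\{\alpha_y^tz,\pi(y+\lambda u)\}\,z\,K(u)f_Y(y+\lambda u)\,du=0.\tag{11}$$

The first factor in (11) has the sign of $\Delta(u)=\eta^*(y+\lambda u)-\alpha_y^tz$. If $\Delta$ had at most one zero in $[-1,1]$, some affine function of $u$ would have the sign of $\Delta$ away from that zero. This would contradict (11). So $\Delta$ has two zeros, and linear interpolation gives
$$|\Delta|\le2\sup|\Delta''|\le C\lambda^2.$$
As $\eta^*$ is bounded, it follows that $|\pi_\lambda-\pi|\le C\lambda^2$.

By (B4) the boundary of $\operatorname{supp}(f_Y)$ is countable, so we may take $y$ to be interior. The first factor in (11) is $\{\rho^*(y)+o(1)\}\Delta(u)$, and $f_Y(y+\lambda u)\to f_Y(y)$, both uniformly in $u$. The first coordinate of (11) therefore gives $\int\Delta K=o(\lambda^2)$. By Taylor's formula and the symmetry of $K$, this says that
$$e_1^t\alpha_y-\eta^*(y)=\tfrac12\lambda^2\gamma_2\eta^{*\prime\prime}(y)+o(\lambda^2).$$
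Apply $m_*$ to finish. □

PROOF OF LEMMA 3. Write $\psi_i=\psi_n(X_i,Y_i)$. Let $f$ be the density or mass function of $Y$, and put $\phi(y)=(1+|y|)f(y)^{1/2}$. By (C3) and the Cauchy–Schwarz inequality, $\phi$ is integrable, or summable in the lattice case.

*Continuous response: linearizing one weight.* Let $N=N(y)=n\lambda f(y)$, and fix $y$ with $N\ge1$. By Lemma 2, $\alpha_y^tz$ stays in a fixed compact set for $|u|\le1$. On compact sets, $q_1^*$ and $q_3^*$ are bounded and $-q_2^*$ lies between two positive constants. Hence, by (C3),
$$M=-\nabla^2EG_y(\alpha_y)\ge cNI.$$
The matrix $T=(NM^{-1})^{1/2}$ is thus bounded. Put $F(a)=N^{-1}G_y(\alpha_y+Ta)$. Then
$$\nabla F(0)=\sum_js_j(y),\qquad s_j(y)=N^{-1}K(u_j)\,q_1^*(\alpha_y^tv_j,\delta_j)\,Tv_j,$$
with $Es_j(y)=0$, and $E\nabla^2F(0)=-I$. Taking the trace of the last identity gives $nE\{K(u_1)|Tv_1|^2\}\le CN$.

The $j$th terms of $\nabla F(0)$ and $\nabla^2F(0)$ have norm at most $CN^{-1}K(u_j)|Tv_j|$. So each is at most $C/N$, and their second moments add up to at most $C/N$. Therefore
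$$D=|\nabla F(0)|+\|\nabla^2F(0)+I\|\quad\text{satisfies}\quad ED^2\le C/N.$$
Changing one observation moves $D$ by at most $C/N$, so this bound also holds conditionally on any one or two observations.

Suppose that $D\le c_0$, a small constant. For $|a|\le3D$, each factor $q_2^*$ in $\nabla^2F(a)$ is $1+O(D)$ times its value at $a=0$. All terms of the Hessian are negative semidefinite, so $\|\nabla^2F(a)+I\|\le CD\le1/2$. By Lemma 1, $F$ has the unique maximizer $\nabla F(0)+O(D^2)$. The fitted probability is $\pi(y)+O(\lambda^2+D)$, so the floor is not used. Taylor's formula for $1/m_*$ now gives
$$1/\widehat\pi(y)-1/\pi_\lambda(y)=c_y^t\nabla F(0)+O(D^2),\tag{12}$$
where $c_y$ is nonrandom and bounded. If $D>c_0$, then (12) holds trivially, since its left side is bounded.

Define $A_i=c_{Y_i}^t\sum_{j\ne i}s_j(Y_i)$ if $N(Y_i)\ge1$, and $A_i=0$ otherwise. The omitted term $s_i(Y_i)$ is $O\{1/N(Y_i)\}$. Hence $\widehat\omega_i-\omega_i=\delta_i(A_i+R_i)$, where
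$$E(A_i^2\,|\,\cdot)+E(|R_i|\,|\,\cdot)\le C\min\{1,1/N(Y_i)\}.\tag{13}$$
The conditioning here is on observation $i$ and at most one other observation.

*Continuous response: summing.* By (10), (13) and $\lambda=c^*h$,
$$(nh)^{-1/2}E\sum_i|R_i\psi_i|\le C\int\phi(y)\min\{N(y)^{1/2},N(y)^{-1/2}\}\,dy.$$

Next, condition on observations 1 and 2. If $|Y_1-Y_2|>2\lambda$, no response lies in both windows. Then $s_2(Y_1)=s_1(Y_2)=0$, and for each $j\ge3$ one of $s_j(Y_1)$, $s_j(Y_2)$ vanishes. Terms with different indices are independent and have mean zero. So $A_1A_2$ has conditional mean zero.

For the remaining pairs use (13) and the Cauchy–Schwarz inequality. Together with (10), this gives
$$(nh)^{-1}E\Big(\sum_i\delta_iA_i\psi_i\Big)^2\le C\int(1+|y|)^2f(y)\min\{1,1/N(y)\}\,dy+C\iint_{|y-y'|\le2\lambda}\phi(y)\phi(y')\,dy\,dy'.$$
Since $\lambda\to0$, and $N(y)\to\infty$ wherever $f(y)>0$, all three integrals tend to zero by dominated convergence. This proves (5).

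*Lattice response.* Condition on observation $i$, with $Y_i=y$ and $\delta_i=1$. Let $\nu$ count the observations at level $y$, and let $J$ count the complete cases among them. Then $\nu-1$ is binomial with parameters $n-1$ and $f(y)$. Given $\nu$, $J-1$ is binomial with parameters $\nu-1$ and $\pi=\pi(y)$. Summing binomial probabilities gives
$$E\frac1\nu\le\frac1{nf(y)},\qquad E(J^{-2}|\nu)\le E\Big\{\frac2{J(J+1)}\Big|\nu\Big\}\le\frac2{(\pi\nu)^2},\qquad E\{(J-\pi\nu)^2|\nu\}\le\nu.\tag{14}$$
Now $|\widehat\omega_i-\omega_i|=|J-\pi\nu|/(\pi J)$. By (14), (B5) and the Cauchy–Schwarz inequality, its conditional mean is at most $C\{nf(y)\}^{-1/2}$. Hence, by (10),
$$E\sum_i|(\widehat\omega_i-\omega_i)\psi_i|\le Cn^{1/2}h\sum_y\phi(y)=o\{(nh)^{1/2}\}.\qquad\square$$

PROOF OF THEOREM 1(c). The floor is used at $y$ only if $N(y)<1$ or $D>c_0$. Apply Bernstein's inequality to the entries of the sums that define $D$. Conditionally on $Y_i=y$ and the rest of observation $i$, the floor is then used with probability at most $Ce^{-cN(y)}$. By (B6), the probability that it is used for some $i$ with $|X_i-x|\le h$ is at most
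$$Cnh\int f(y)e^{-cN(y)}\,dy\le C\int N(y)e^{-cN(y)}\,dy.$$
The last integrand is bounded and tends to zero pointwise, so its integral over any bounded set tends to zero. On a tail where $|f'/f|\ge A$, the function $N$ is monotone and $N\le|N'|/A$. That tail contributes at most $C/A$, and $A$ may be taken arbitrarily large. □

## REFERENCES

CAI, L., GU, L., WANG, Q. and WANG, S. (2020). Simultaneous confidence bands for nonparametric regression with partially missing covariates. arXiv:2003.00117.

FAN, J., HECKMAN, N. E. and WAND, M. P. (1995). Local polynomial kernel regression for generalized linear models and quasi-likelihood functions. *J. Amer. Statist. Assoc.* **90** 141–150.

HJORT, N. L. and POLLARD, D. (1993). Asymptotics for minimisers of convex processes. Technical report. arXiv:1107.3806.

HORVITZ, D. G. and THOMPSON, D. J. (1952). A generalization of sampling without replacement from a finite universe. *J. Amer. Statist. Assoc.* **47** 663–685.

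HUBER, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. *Proc. Fifth Berkeley Symp. Math. Statist. Probab.* **1** 221–233.

MCCLEAN, A., BALAKRISHNAN, S., KENNEDY, E. H. and WASSERMAN, L. (2024). Double cross-fit doubly robust estimators: Beyond series regression. arXiv:2403.15175.

OSTROVSKII, D. and BACH, F. (2018). Finite-sample analysis of M-estimators using self-concordance. arXiv:1810.06838.

ROBINS, J. M., ROTNITZKY, A. and ZHAO, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* **89** 846–866.

SZEGŐ, G. (1939). *Orthogonal Polynomials.* Amer. Math. Soc., New York.

WANG, C. Y., WANG, S., GUTIERREZ, R. G. and CARROLL, R. J. (1998). Local linear regression for generalized linear models with missing data. *Ann. Statist.* **26** 1028–1050.
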